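# How Many Sparse Graphs Can $K$-hop Message Passing Confuse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) with $K$-hop message passing separate almost all pairs of sparse regular graphs, and their expressive power is bounded by the 3-WL test. Neither fact says how much they can miss on a sparse graph. We show that they can miss nearly everything. There are at most $n^{(d/2-1+o(1))n}$ connected graphs with $n$ nodes and average degree $d+o(1)$. For every $d\ge3$ and $\varepsilon>0$, we construct $n^{(1-\varepsilon)(d/2-1)n}$ such graphs of bounded degree, no two of which are distinguished by any $K$-hop GNN or KP-GNN. This holds for both kernels, every number of hops and layers, and every encoder of peripheral subgraphs. For each $r\ge 3$, we also construct $n^{\Omega(n)}$ indistinguishable $r$-regular graphs that 3-WL separates pairwise. Both results remain true when every node also receives the isomorphism type of a ball whose radius is $1-\varepsilon$ times the radius of the graph.

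## 1 Introduction

Ordinary message passing is bounded by the 1-dimensional Weisfeiler–Lehman (1-WL) test [1, 2], so it gives one representation to all $r$-regular graphs of a given size. $K$-hop message passing lets each node aggregate its first $K$ hops separately. Feng et al. [3] showed that one layer with logarithmic $K$ distinguishes almost all pairs of sparse regular graphs, and that the framework is bounded by 3-WL. They also introduced KP-GNN, which encodes the subgraph induced by each hop and separates some graphs on which 3-WL fails.

We ask how far the "almost all" guarantee can be pushed toward a guarantee for every graph. A natural measure is the number of graphs that share one representation, since its logarithm is the number of bits that the model leaves undetermined. With unbounded degrees the question is easy: adding a node adjacent to all others makes shortest path distances uninformative. With bounded degrees there are at least logarithmically many nonempty hops. Their sizes must agree exactly, node by node, although in a random regular graph these sizes already tell all nodes apart [4].

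We show that bounded degree gives essentially no protection. Specifically, 1) **one indistinguishable family can contain $n^{\Omega(n)}$ regular graphs, any two of which are separated by 3-WL**. 2) If $o(n)$ nodes may have other bounded degrees, **the model can leave a $1-\varepsilon$ fraction of all bits undetermined**. 3) Both bounds **survive peripheral subgraphs, shortest path counts, and complete encoders of balls of almost the full radius**. The construction replaces the universal node by a small graph of bounded degree and attaches it to a covering graph with large girth.

## 2 $K$-hop message passing and its worst case

### 2.1 Notations

Graphs are finite, simple and featureless, and we count them up to isomorphism. We write $\mathrm{dist}_G$ for shortest path distance and $\mathrm{rad}(G)=\min_x\max_y\mathrm{dist}_G(x,y)$. A *geodesic* is a shortest path. If $x$ and $y$ are joined by $\nu$ geodesics, we record both quantities in the monomial
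$$W_G(x,y)=\nu\,\xi^{\mathrm{dist}_G(x,y)}.$$
As in [3], 3-WL is the test equivalent to 2-dimensional folklore WL. Asymptotic notation refers to $n\to\infty$ with the degree and $\varepsilon$ fixed.

### 2.2 A refinement that covers $K$-hop message passing

Under the *shortest path distance kernel*, the $k$-th hop of $x$ consists of the nodes at distance $k$. Under the *graph diffusion kernel*, it consists of the ends of walks of length $k$ from $x$. A $K$-hop layer updates $x$ from its own representation and the multisets of representations in hops $1,\dots,K$. KP-GNN also uses an isomorphism-invariant encoding of the *peripheral subgraph* induced by each hop. The readout is a function of the multiset of node representations.

We prove our bounds for a stronger procedure.

**Definition 1.** Let $R\ge0$. On a connected graph $G$, start with a constant coloring $\chi^0$ and put
$$\chi^{l+1}(x)=\Big(\chi^l(x),\ \{\!\{(W_G(x,y),\chi^l(y)):y\in V(G)\}\!\},\ \mathrm{Ball}^l_R(x)\Big).$$
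Here $\mathrm{Ball}^l_R(x)$ is the isomorphism type of the subgraph induced by the nodes within distance $R$ of $x$, rooted at $x$ and colored by $\chi^l$. Two graphs are *$R$-equivalent* if their multisets of colors agree for every $l$.

**Proposition 1.** *Two $R$-equivalent connected bipartite graphs receive the same output from every $K$-hop GNN and every KP-GNN, for either kernel, any $K$, any depth and any peripheral encoder.*

*Proof.* In a connected bipartite graph with an edge, the $k$-th diffusion hop is the union of the distance hops $k,k-2,k-4,\dots$. Every hop of either kernel lies on one side of the bipartition, so all peripheral subgraphs are edgeless. By induction, $\chi^l(x)$ determines the representation of $x$ after $l$ layers. ∎

The geodesic counts cover the path encoding of [3] under the shortest path distance kernel. The ball term covers any invariant network run on a rooted $R$-hop subgraph.

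### 2.3 Lower bounds

**Theorem 1.** *Fix $r\ge3$ and $0<\varepsilon\le1/2$. There is $c>0$ such that, for every sufficiently large even $n$, there are an integer $R$ and a family of at least $n^{cn}$ connected bipartite $r$-regular graphs on $n$ nodes with the following properties.*

1. *All members $G$ are $R$-equivalent and satisfy $R\ge(1-\varepsilon)\,\mathrm{rad}(G)$.*
2. *Any two members are distinguished by 3-WL.*

There are only $n^{O(n)}$ graphs of degree $r$. Thus the largest $K$-hop class of $r$-regular graphs has size $n^{\Theta(n)}$, as it does for 1-WL, and such a class can split into $n^{\Theta(n)}$ classes of 3-WL. The proof, in Appendix D, shows that Distance Encoding with one marked node (DE-1) [5] already separates the family. The range of $R$ is also essentially the largest possible, because some ball is the whole graph once $R\ge\mathrm{rad}(G)$.

The next theorem reaches the optimal constant in the exponent.

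**Theorem 2.** *Fix $d\ge3$ and $0<\varepsilon\le1/2$. There is $\Delta$ such that, for every sufficiently large even $n$, there are an integer $R$ and at least*
$$n^{(1-\varepsilon)(d/2-1)n}$$
*non-isomorphic, $R$-equivalent, connected bipartite graphs $G$ on $n$ nodes. Each has maximum degree at most $\Delta$, has $n-o(n)$ nodes of degree $d$, and satisfies $R\ge(1-\varepsilon)\,\mathrm{rad}(G)$.*

The proof is in Appendix E. To see that $d/2-1$ cannot be increased, describe a connected graph with $M=(d/2+o(1))n$ edges by an unlabeled spanning tree and its remaining edges. The number of such graphs is at most
$$4^n\binom{n^2}{M-n+1}=n^{(d/2-1+o(1))n}.$$
In the worst case, therefore, the entire refinement shortens the description of a graph by only an $\varepsilon+o(1)$ fraction, compared with knowing its numbers of nodes and edges.

## 3 Hiding a covering graph behind a hub

### 3.1 Lifts and hubs

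Let $B$ be a connected graph with a set $T$ of *terminals*. A *voltage* $\sigma$ assigns a permutation $\sigma_{uv}$ of $\mathbb Z_m$ to every oriented edge, with $\sigma_{vu}=\sigma_{uv}^{-1}$. The voltage of a walk is the composition along it. The *lift* has node set $V(B)\times\mathbb Z_m$ and edges $(u,a)\sim(v,\sigma_{uv}a)$. We call $\{u\}\times\mathbb Z_m$ the *fiber* over $u$, and the nodes of $T\times\mathbb Z_m$ the *ports*.

All lifts of $B$ agree under 1-WL, but their long distances generally differ. We replace the long geodesics by shortcuts.

**Definition 2.** Let $\kappa$ divide $m$. A *hub* is a connected graph $H$ containing the ports such that:

- **(H1)** For every $t\in T$, an automorphism $\gamma_t$ of $H$ sends each $(t,a)$ to $(t,a+1)$. The sets of nodes moved by different $\gamma_t$ are disjoint.
- **(H2)** For every $t$, the value $W_H((t,a),(t,a'))$ is the same for all $a\not\equiv a'\pmod\kappa$.

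We write $G_\sigma$ for the union of the lift and $H$, glued at the ports.

### 3.2 When the voltage is invisible

Let $f(u)=\mathrm{dist}_B(u,T)$. Fix integers $\rho\ge\mathrm{diam}(H)$, $\Lambda\ge\rho+\max f$ and $0\le R\le\Lambda$. Put
$$T(u)=\{t\in T:\mathrm{dist}_B(u,t)\le f(u)+\rho\}.$$
Two distinct terminals *compete* if they belong to a common set $T(u)$. We use three conditions.

- **(C1)** Distinct terminals are at distance greater than $\max(\rho,2R+1)$ in $B$.
- **(C2)** Every closed walk of length at most $4\Lambda$ has the identity as its voltage.

Under (C2), all walks of length at most $2\Lambda$ from $u$ to $v$ have the same voltage, which we call $\tau_{uv}$.

- **(C3)** If $t,t'$ compete, and $a\ne a'$ are congruent modulo $\kappa$, then $\tau_{tt'}a\not\equiv\tau_{tt'}a'\pmod\kappa$.

**Proposition 2.** *Assume (C1). All graphs $G_\sigma$ with $\sigma$ satisfying (C2) and (C3) are $R$-equivalent and have radius at most $\Lambda$.*

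The proof is in Appendix A. Informally, a geodesic inside the lift is too short to detect $\sigma$, while a geodesic through the hub forgets the fiber coordinate. The exception is a geodesic that enters and leaves at congruent ports of one terminal. Condition (C3) prevents two exceptions from affecting the same pair of nodes, so the number of affected pairs does not depend on $\sigma$.

For Theorem 1 we take $\kappa=m$, which makes (C3) vacuous. However, our hub uses about $m+\kappa^2$ nodes per terminal, so this choice forces small fibers. For Theorem 2 we take $\kappa$ slightly larger than $\sqrt m$. This permits fibers of size $n^{1-\varepsilon/2}$, and a graph packing argument enforces (C3) at negligible cost.

### 3.3 Limitation

The constant $c$ in Theorem 1 is small, and we do not know whether the exponent of Theorem 2 can be reached by exactly regular graphs. Our proof gives $\Delta=d^{O(1/\varepsilon^2)}$. Definition 1 does not include resistance distances or counts of long non-geodesic walks, and we make no claim about models that use them.

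## 4 Related Work

**Expressive power of distance-based GNNs.** The closest works are Feng et al. [3] and Zhang et al. [6]. The latter define the test SPD-WL, which corresponds to the shortest path distance kernel with unlimited hops. They show that it cannot identify cut vertices, and they determine its power on distance-regular graphs. Abboud et al. [7] and Zhu et al. [8] study related models. These works give indistinguishable examples, but we know of no earlier superexponential indistinguishable family of bounded degree. Distance-regular graphs cannot supply one, since there are finitely many of each degree at least three [9]. Twisting a bounded-degree Cai–Fürer–Immerman graph [10] can defeat much stronger tests, but it offers only $2^{O(n)}$ choices. Pikhurko and Verbitsky [11] measure WL classes in another way, by the edit distance between dense members.

**Lifts and packings.** The use of covering graphs against local computation goes back to Angluin [12]. Bamberger [13] counted covers to obtain factorial lower bounds on 1-WL classes. Our contribution is to keep such classes intact when all distances are visible. The middle part of our hub is a variant of the mesh of trees [14], and the switching in Lemma 4 is due to Sauer and Spencer [15].

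## 5 Conclusion

$K$-hop message passing separates typical sparse regular graphs. Yet on graphs of bounded degree, its largest classes are almost as large, on a logarithmic scale, as those obtained by counting edges. Peripheral subgraphs and complete local encoders do not change this, whereas marking one node in the whole graph separates our regular examples.

## A Proof of Proposition 2

Call the nodes of $H$ that are not ports *inner*. The *type* of a lift node $(u,a)$ is $u$. The type of an inner node is its orbit under the group generated by the $\gamma_t$. We show that two objects depend only on the type of $x$, and not otherwise on $x$ or $\sigma$:

1. the multiset of pairs $(W_{G_\sigma}(x,y),\mathrm{type}(y))$;
2. the isomorphism class of the rooted $R$-ball of $x$, colored by types.

By induction, $\chi^l(x)$ then depends only on the type of $x$. The number of nodes of each type is independent of $\sigma$, so $R$-equivalence follows. The radius bound holds because $(u,a)$ is within distance $f(u)$ of a port.

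### A.1 Geodesics

A lift path between distinct ports has length greater than $\rho$. This follows from (C1) for different fibers and from (C2) for a common fiber. Hence the hub edges of any geodesic are consecutive. In particular, $W_{G_\sigma}=W_H$ on $H$.

Suppose that a geodesic from $x=(u,a)$ uses a hub edge. Its initial lift segment has length at most $f(u)+\rho$, since every port is within that distance of $x$. The segment therefore ends at $(t,\tau_{ut}a)$ for some $t\in T(u)$. By (C2), the shortest lift paths to this port correspond bijectively to the geodesics from $u$ to $t$ in $B$.

Let $\oplus$ add monomials and keep the term of lowest degree. For $x=(u,a)$ and an inner node $z$, we obtain
$$W_{G_\sigma}(x,z)=\bigoplus_{t\in T(u)}W_B(u,t)\,W_H((t,\tau_{ut}a),z).\tag{1}$$
Let $W_H^\circ$ equal $W_H$ on distinct nodes and $0$ on equal nodes. All distances are at most $2\Lambda$, so for $y=(v,a')$ we obtain
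$$W_{G_\sigma}(x,y)=[a'=\tau_{uv}a]\,W_B(u,v)\ \oplus\bigoplus_{t\in T(u),\,t'\in T(v)}W_B(u,t)\,W_H^\circ\big((t,\tau_{ut}a),(t',\tau_{vt'}a')\big)\,W_B(t',v).\tag{2}$$
The first term is omitted if $\mathrm{dist}_B(u,v)>2\Lambda$. In both formulas, the terms count disjoint sets of walks that together contain every geodesic.

### A.2 The distance multisets

*From an inner node to inner nodes.* The values are those of $H$, and the $\gamma_t$ preserve both values and types.

*From a lift node to inner nodes.* Apply $\prod_{t\in T(u)}\gamma_t^{-\tau_{ut}a}$ in (1). This permutes each orbit and moves all the relevant ports to coordinate $0$. So the multiset is independent of $a$ and $\sigma$.

*From an inner node $z$ to the fiber over $u$.* At most one $\gamma_t$ moves $z$, so at most one term of (1) depends on $a$. For that term, $\tau_{ut}a$ runs through $\mathbb Z_m$ as $a$ does. The multiset is therefore independent of $\sigma$. Replacing $z$ within its orbit only shifts this coordinate.

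*From $(u,a)$ to the fiber over $v$.* By (H1), the terms of (2) with $t\ne t'$ are independent of $a,a',\sigma$. Let $S=T(u)\cap T(v)$. If $S$ is empty, only the first term can vary. It is either omitted or nonzero for exactly one $a'$, and we are done.

Otherwise $\mathrm{dist}_B(u,v)\le2\Lambda$. By (H1), the term with $t=t'\in S$ depends only on the offset
$$o_t(a')=\tau_{vt}a'-\tau_{ut}a.$$
By (H2), it is constant on offsets not divisible by $\kappa$. Each $o_t$ is a bijection of $\mathbb Z_m$, and by (C2) all of them vanish at $a_0=\tau_{uv}a$.

For $a'\ne a_0$, at most one offset is divisible by $\kappa$. Indeed, suppose that both $o_t(a')$ and $o_{t'}(a')$ are, with $t\ne t'$. Then $\tau_{ut}a$ and $\tau_{vt}a'$ are distinct and congruent. Their images under $\tau_{tt'}$ are $\tau_{ut'}a$ and $\tau_{vt'}a'$, which are also congruent. This contradicts (C3).

The fiber thus consists of:

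- the coordinate $a_0$;
- for each $t\in S$ and each nonzero multiple $i$ of $\kappa$ in $\mathbb Z_m$, one coordinate with $o_t=i$ and no other offset divisible by $\kappa$;
- the remaining coordinates, with no offset divisible by $\kappa$.

In each case, the value of (2) and its multiplicity are independent of $a$ and $\sigma$.

### A.3 The balls

Let $G_{\mathrm{id}}$ be the graph with identity voltage. Adding $1$ to all fiber coordinates and applying $\prod_t\gamma_t$ on $H$ is an automorphism of $G_{\mathrm{id}}$ whose orbits are the types. It therefore suffices to map the ball of $x$ in $G_\sigma$ to a ball in $G_{\mathrm{id}}$, preserving the root and the types.

Let $e$ be the distance from $x$ to $H$. For $t\in T$, let $U_t$ be the ball of radius $R-e$ about $t$ in $B$, which is empty if $e>R$. If $x=(u,a)$, let $U_0$ be the $R$-ball about $u$ in $B$. If $x$ is inner, let $U_0$ be empty. Every lift node within distance $R$ of $x$ lies over the union $U$ of these sets.

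If $x=(u,a)$ and $t_0$ is a terminal nearest to $u$, then $U_{t_0}\subseteq U_0$, and we discard $U_{t_0}$. The remaining sets are pairwise disjoint and nonadjacent, and each contains at most one terminal. Any violation would put two terminals within distance $2R+1$. For example, an edge between $U_0$ and $U_t$ would give $\mathrm{dist}_B(t_0,t)\le e+R+1+(R-e)$.

Consider one of these balls, with center $p$. For $v$ in it, put $\pi_v=\tau_{pt}\tau_{vp}$ if the ball contains a terminal $t$, and $\pi_v=\tau_{vp}$ otherwise. Then $\pi_t$ is the identity. By (C2), $\pi_{v'}\sigma_{vv'}=\pi_v$ on every edge inside $U$.

Hence $(v,a)\mapsto(v,\pi_va)$, extended by the identity on $H$, is a type-preserving isomorphism between the subgraphs of $G_\sigma$ and $G_{\mathrm{id}}$ induced by $V(H)\cup(U\times\mathbb Z_m)$. These subgraphs contain the $R$-balls of $x$ and its image, respectively. ∎

## B Construction of the hub

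Fix $r\ge3$ and put $q=r-1$. A *bead* is $K_{r,r}$ with one edge removed, and the ends of that edge are its *ends*. A *chain of $j$ beads* between two nodes links the first node, $j$ new beads and the second node in series, by $j+1$ edges attached at the bead ends. It has length $4j+1$ and contains $q^{2j}$ geodesics. Replacing every edge of a bipartite multigraph by a chain gives a simple bipartite graph. Old degrees are preserved, and new nodes have degree $r$.

**Lemma 1.** *Let $\kappa,m,N$ be powers of $q$ with $q\le\kappa\le m$, and let $T=T^+\sqcup T^-$ with $|T^\pm|=N$. There is an even number $h_0=O_r(N(m+\kappa^2))$ such that, for every integer $P\ge r$, there is a bipartite hub with $h_0+2P$ nodes and the following properties.*

1. *The ports over $T^+$ lie on one side, and those over $T^-$ on the other.*
2. *All degrees are at most $2r$. If $\kappa=m$, ports have degree $r-1$ and all other nodes have degree $r$.*
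3. *If $m,N,P\le n$, the diameter is at most $84\log_qn+O(1)$.*

*Proof.* We first build a multigraph for $T^+$ in three stages.

*Lower trees.* For $t\in T^+$ and each power $\mu$ of $q$ between $\kappa$ and $m$, create nodes $(t,\mu,a)$ for $a\in\mathbb Z_\mu$. Those with $\mu=m$ are the ports. For $\mu>\kappa$, join $(t,\mu,a)$ to $(t,\mu/q,a\bmod\mu/q)$.

*Fans.* Let $h$ be the least even integer with $q^h\ge r\kappa$, so that $q^h\equiv1\pmod r$. At each node $(t,\kappa,a)$, root a new complete $q$-ary tree of depth $h-1$, called fan $a$. Give each of its leaves $q$ dangling edges, called *slots*. In the same way in every fan, declare one slot special and divide the others into groups $1,2,\dots$ of size $r$. There are at least $\kappa$ groups.

For each fan $a$ and group $i$, create a *connector* and attach to it the first slot of that group. If $i<\kappa$, also attach the last $q$ slots of group $i$ of fan $a+i$, for the same terminal. If $i\ge\kappa$, use the last $q$ slots of group $i$ of fan $a$ instead. Every non-special slot is used once.

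*Upper tree.* Create nodes $[t,\mu,a]$ for $\mu=\kappa/q,\dots,q,1$ and $a\in\mathbb Z_\mu$, with consecutive levels joined by reduction as before. Attach the special slot of fan $a$ to $[t,\kappa/q,a\bmod\kappa/q]$. Make the $N$ nodes $[t,1,0]$ the leaves of a complete $q$-ary tree. Its root has degree $q$.

Every edge joins consecutive levels, so the multigraph is bipartite with all ports on one side. Replace each special slot by a chain of two beads, and every other edge by a chain of one bead. Make a second copy for $T^-$. Let $h_0$ be the total number of nodes in the two copies.

*Padding.* Write $P$ as a sum of integers $p\in[r,2r-1]$. For each summand, take a bipartite *block* on two copies of $\mathbb Z_p$, joining $i$ to $i,i+1,\dots,i+q$. Call the edges from $i$ to $i+q$ spare. Without them, the block has diameter at most $5$.

Arrange the blocks in a $q$-ary tree of minimum depth. For each tree edge, exchange the right ends of two unused spare edges, one from each block. Finally, delete an unused spare edge of the root block and join its two ends to the roots of the two copies. This gives $H$, and properties 1 and 2 hold.

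Adding $1$ to every coordinate $a$ belonging to $t$ defines $\gamma_t$, and (H1) follows.

For (H2), a path between incongruent ports of $t$ must climb their lower trees, leave one fan through a slot, and enter the other through a slot. The part between the two fan roots has length at least $10h$. Equality holds exactly when it descends directly to two slots that meet at a connector. For any two distinct fans of $t$, there are $2q$ such paths in the multigraph. Each gives the same number of geodesics in $H$, which proves (H2).

Every multigraph node is within $\log_qm+2h+\log_qN\le4\log_qn+O(1)$ edges of its root, and chains have length at most $9$. The padding has diameter at most $12\log_qn+O(1)$. This gives property 3. ∎

## C Two auxiliary lemmas

**Lemma 2.** *For $d,g\ge3$ and every multiple $b$ of $4$ with $b\ge8(d-1)^g$, there is a connected bipartite $d$-regular graph on $b$ nodes with girth at least $g$.*

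*Proof.* By Erdős and Sachs [16], a $d$-regular graph of girth at least $g$ exists on every even number of nodes that is at least $4(d-1)^g$. Take one on $b/2$ nodes and pass to its bipartite double cover. Regular bipartite graphs of degree at least two have no bridges. We can therefore merge two components by exchanging the right ends of one edge from each. A new cycle contains a path between the ends of a deleted edge, so the girth stays at least $g$. ∎

**Lemma 3.** *Consider a set of voltages whose graphs $G_\sigma$ have $n$ nodes and maximum degree at most $\Delta$. Let $Y\subseteq V(B)$. Suppose that $\sigma$ can be recovered from $G_\sigma$, given all types and the coordinates of the nodes over $Y$. Then at most $n\Delta^n(m!)^{|Y|}$ of the voltages give any one isomorphism class.*

*Proof.* Fix a graph $G$ in the class. An isomorphism $G\to G_\sigma$ assigns types to the nodes of $G$. The type of a node determines the at most $\Delta$ types of its neighbors, independently of $\sigma$. Proceeding along a spanning tree, we find at most $n\Delta^n$ assignments of types. For each, there are at most $(m!)^{|Y|}$ assignments of coordinates over $Y$. These data determine $\sigma$. ∎

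## D Proof of Theorem 1

### D.1 The graphs

Put $q=r-1$ and $\theta=\log_qn$, and set
$$\ell=\max(4r+1,\lceil2000/\varepsilon\rceil),\qquad s=4\lceil\varepsilon\theta/400\rceil,\qquad m=\kappa=q^{s/4},$$
$$R=4\lfloor\ell\theta/20\rfloor,\qquad\Lambda=\lfloor(1+\varepsilon)R\rfloor,\qquad\rho=\lceil100\theta\rceil,\qquad g=\lfloor\theta/3\rfloor.$$
Thus $m=\Theta(n^{\varepsilon/400})$. Let $N$ be the least power of $q$ with $N\ge n/m^3$, and let $A=1+r\sum_{i=1}^r(\ell+i)$. With $h_0$ from Lemma 1, choose the largest multiple $b$ of $4$ for which
$$n=Amb+rRNm+h_0+2P\tag{3}$$
holds with an integer $P\ge r$. All terms are even, and the last three total $O(n/m)$. Hence $mb=\Theta(n)$.

Let $X$ be an $r$-regular graph from Lemma 2, with $b$ nodes and girth at least $g$. Take a maximal set of nodes at pairwise distance greater than $s$. Their balls of radius $s/2$ are disjoint and have at least $m^2$ nodes each, so the set has at most $b/m^2\le N$ members. Select exactly $N$ edges so that each member is an end of a selected edge. Every node of $X$ is within distance $s$ of a selected edge.

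Since $X$ is bipartite, its edges have a proper coloring with colors $1,\dots,r$. Replace each edge of color $i$ by a *main chain* of $\ell+i$ beads. In one bead of each selected chain, delete a further edge that avoids the bead ends. This leaves all distances from the bead ends unchanged. Join each end of the deleted edge to a new terminal by a chain of $R/4$ beads, called a *leg*.

This defines a bipartite graph $B$ with $N$ terminals on each side. Take $H$ from Lemma 1. Allow an arbitrary permutation on the first edge of each main chain, and put the identity on all other edges. Every $G_\sigma$ is connected, bipartite and $r$-regular, and it has $n$ nodes by (3).

We check the conditions of Proposition 2. Main chains have length at most $5\ell$, so
$$\rho+\max f\le\rho+R+1+5\ell(s+2)\le(1+\varepsilon/2+o(1))R\le\Lambda.$$
Distinct terminals are at distance at least $2R+2>\rho$, which gives (C1). A cycle of $B$ either lies in one bead, where the voltage is the identity, or follows a cycle of $X$ and has length at least $4\ell g>4\Lambda$. A shortest closed walk with nonidentity voltage is a cycle, so (C2) holds. Condition (C3) is vacuous. Since $R\ge(1-\varepsilon)\Lambda$, property 1 follows.

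### D.2 Marking one node

The DE-1 test marks one node, runs 1-WL until the coloring is stable, and returns the multiset of results over all choices of the marked node. It is bounded by 3-WL [17]. We show that our graphs meet $n^{\Omega(n)}$ of its classes.

We use only voltages for which the corresponding lift of $X$ is connected. There are at least $(m!)^{rb/2-1}$ of them. Indeed, fix an edge on a cycle of $X$ and choose all other permutations freely. Then choose the last one so that the voltage of the cycle is an $m$-cycle.

Call the nodes over $V(X)$ *branch nodes*. Mark one of them and consider the stable coloring. We claim that every branch node has a unique color. By connectivity, it suffices to show that if a branch node $y$ has a unique color, then so does the far end of each main chain at $y$.

The color of a node determines its distance from $y$. It also determines its *back-degree*, the number of its neighbors that are closer to $y$. Call a geodesic $y=y_0,y_1,\dots$ *patterned* if $y_i$ has back-degree at least two whenever $i>0$ and $i\equiv0,3\pmod4$.

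Within constant distance of $y$, the graph agrees with $B$, and $X$ has no cycles. A main chain of $j$ beads at $y$ therefore has the following properties.

- It contains a patterned geodesic to its far end, at position $4j+1$. In a modified bead, we avoid both ends of the deleted edge.
- A geodesic that enters a leg does so at a position congruent to $0$ or $3$, with back-degree one. It is not patterned.
- A geodesic that continues past the far end has back-degree one at position $4j+3$.

The main chains at $y$ have different numbers of beads. Hence the far end of the chain with $j$ beads is the only node that ends a patterned geodesic of length $4j+1$ and lies on none of length $4j+3$. In a stable coloring, the set of nodes with a neighbor in a given union of classes is again a union of classes. So this description defines a union of classes, and the claim follows.

### D.3 Counting

Suppose that DE-1 does not distinguish $G'$ from $G_\sigma$. Then some marking of $G'$ gives a stable coloring with the same class sizes and the same adjacent pairs of classes as the coloring above. Label $G'$ so that its classes are the same sets.

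Each neighbor of a node on a main chain is within constant distance of a uniquely colored node, so its class has bounded size. There are thus $O(1)$ possible neighborhoods in $G'$ for each main chain node, including the branch nodes. The other $O(n/m)$ nodes have at most $n^r$ possible neighborhoods each. The DE-1 class of $G_\sigma$ therefore contains at most $2^{O(n)}$ graphs.

Lemma 3 applies with $Y=V(X)$, because following the lifted main chains recovers $\sigma$. The number of DE-1 classes that we meet is at least
$$(m!)^{(r/2-1)b-1}\,2^{-O(n)}=\exp\big(\Omega(bm\log m)\big)=n^{\Omega(n)}.$$
Choosing one of our graphs from each class proves the theorem. ∎

## E Proof of Theorem 2

### E.1 Counting packings

**Lemma 4.** *Let $C_1,C_2$ be graphs on $\mathbb Z_m$ of maximum degree at most an integer $D\ge1$, where $4D^2<m$. At least $m!/(2m^{4D^2})$ permutations send no edge of $C_1$ to an edge of $C_2$.*

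*Proof.* Call an edge of $C_1$ that is sent to an edge of $C_2$ a conflict. A random permutation has at most $(mD/2)^2/\binom m2\le D^2$ conflicts in expectation. So at least half of all permutations have at most $2D^2$.

If there is a conflict, one transposition reduces their number. Replace $C_1$ by its image, and let $a$ be an end of a conflict. Choose $a'\ne a$ that is not a $C_1$-neighbor of $a$, and that cannot be reached from $a$ by one edge of each graph, in either order. At most $2D^2+D+1<m$ nodes are excluded. Swapping $a$ and $a'$ in $C_1$ leaves no conflict at either node and changes no other edge.

Thus half of all permutations are within $2D^2$ transpositions of a conflict-free one. At most $m^{4D^2}$ permutations are this close to any given one. ∎

### E.2 The graphs

Put $\lambda=d-1$ and $\delta=\varepsilon^2/200$. Let $q=\lceil\lambda^{100/\delta}\rceil$ and $r=q+1$. Set
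$$\rho=\lfloor\delta\log_\lambda n\rfloor,\qquad s=10\rho,\qquad R=\lceil12\rho/\varepsilon\rceil,\qquad\Lambda=R+12\rho,\qquad g=8R+1.$$
Choose powers of $q$ with
$$m=\Theta(n^{1-\varepsilon/2}),\qquad\kappa=\Theta(m^{1/2}n^{3\delta}),\qquad N=\Theta(n^{\varepsilon/2-10\delta}\ln^2n).$$
Lemma 1 gives $h_0\le n^{1-4\delta+o(1)}$. Choose the largest multiple $b$ of $4$ for which
$$n=mb+2RNm+h_0+2P$$
holds with an integer $P\ge r$. Then $mb=(1-o(1))n$, and the hub has diameter at most $\rho$.

We have $b=\Theta(n^{\varepsilon/2})$ and $\lambda^g=O(n^{0.48\varepsilon})$. So Lemma 2 gives a $d$-regular graph $X$ on $b$ nodes with girth at least $g$.

Choose $N$ nodes uniformly at random from each side of $X$, and call them *feet*. Balls of radius $i\le s+2\rho$ have $\Theta(\lambda^i)$ nodes. The expected number of feet is therefore $\Theta(\ln^2n)$ in an $s$-ball and $\Theta(n^{2\delta}\ln^2n)$ in an $(s+2\rho)$-ball. By Chernoff bounds for sampling without replacement and a union bound, we can fix the feet so that:

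- every $s$-ball contains a foot;
- every $(s+2\rho)$-ball contains at most $J=n^{2\delta+o(1)}$ feet.

Obtain $B$ by joining each foot to a new terminal with a path of length $R+1$. Every $G_\sigma$ is connected and bipartite, with $n$ nodes and maximum degree at most $\Delta=2r+1$. All but $o(n)$ of its nodes have degree $d$.

Moreover,
$$\rho+\max f\le R+11\rho+1\le\Lambda\le(1+\varepsilon)R.$$
Condition (C1) holds, and (C2) holds for every voltage because $g>4\Lambda$.

We also note that for every node $v$ of $B$,
$$\big|\{t\in T:\mathrm{dist}_B(v,t)\le f(v)+2\rho\}\big|\le J.\tag{4}$$
For $v\in V(X)$, the feet of these terminals are within distance $s+2\rho$ of $v$. For $v$ on an added path, they are within distance $2\rho$ of the foot of that path.

### E.3 Enforcing (C3)

Order the edges $vv'$ of $B$ by nondecreasing $\max(f(v),f(v'))$. Competing terminals $t,t'$ are joined by a unique path $\Pi$ of length at most $2\Lambda$. Assign the pair to the edge $vv'$ of $\Pi$ that comes last in this order, named so that $f(v)\ge f(v')$. Then $v$ maximizes $f$ on $\Pi$.

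We claim that both terminals are within distance $f(v)+2\rho$ of $v$. Choose $u$ with $t,t'\in T(u)$. By the girth bound, the geodesics from $u$ to $t$ and to $t'$ form a tree containing $\Pi$. Let $p\in\Pi$ be their last common node. Then
$$\mathrm{dist}_B(p,t)\le f(u)+\rho-\mathrm{dist}_B(u,p)\le f(p)+\rho,$$
and the same holds for $t'$. Thus $\Pi$ has length at most $2f(v)+2\rho$. Each of its two parts on either side of $v$ has length at least $f(v)$, so each has length at most $f(v)+2\rho$. This proves the claim. By (4), the pairs assigned to one edge involve at most $J$ terminals.

Now choose the voltages in the given order. When we reach $vv'$, all other edges on the paths of its assigned pairs already have voltages. Write each assigned pair as $(t,t')$, with $t$ on the side of $v$. Define two graphs on $\mathbb Z_m$:

- $C_1$ joins distinct $a,a'$ if $\tau_{vt}a\equiv\tau_{vt}a'\pmod\kappa$ for one of these $t$;
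- $C_2$ joins distinct $a,a'$ if $\tau_{v't'}a\equiv\tau_{v't'}a'\pmod\kappa$ for one of these $t'$.

We have $\tau_{tt'}=\tau_{v't'}\sigma_{vv'}\tau_{tv}$. So (C3) holds for all assigned pairs if $\sigma_{vv'}$ sends no edge of $C_1$ to an edge of $C_2$. Later choices do not affect these pairs.

Both graphs have maximum degree at most $D=Jm/\kappa$, and
$$D^2=m\,n^{-2\delta+o(1)}=o(m).$$
By Lemma 4, there are at least $(m!)^{1-o(1)}$ valid choices at each edge, uniformly over all earlier choices. Hence at least $(m!)^{(1-o(1))|E(B)|}$ voltages satisfy (C3).

### E.4 Counting

By Proposition 2, the resulting graphs are $R$-equivalent and have radius at most $(1+\varepsilon)R$. We have $|E(B)|=(d/2+o(1))b$ and $|V(B)|=(1+o(1))b$. Lemma 3 with $Y=V(B)$ shows that the number of isomorphism classes is at least
$$\frac{(m!)^{(d/2-1-o(1))b}}{n\Delta^n}=n^{(1-\varepsilon/2-o(1))(d/2-1)n}.$$
For large $n$, this exceeds $n^{(1-\varepsilon)(d/2-1)n}$. ∎
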